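\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,mathtools}

\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assump}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Convergence Rate Versus Amplification in Coordinate-Free Formation Control with Uncertain Actuator Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many formation controllers let the leaders set the orientation or the scale of the formation. This work studies what that freedom costs in large teams. We consider communication-free, time-invariant controllers with static gain at most $L$, linearized at the target. The actuator gains are uncertain by $\eps$ along unknown orthogonal axes. At decay rate $\lambda\le L$, the worst-case amplification from the leaders to a follower $D$ sensing ranges outside their convex hull is at least $\frac14\exp(cD\sqrt{\eps\lambda/L})$, where $c>0$ is absolute. This holds on every sensing graph for planar similarity-invariant laws and for affine laws. It also holds on triangulated graphs in any dimension for laws invariant under rotation or scaling. On acyclic graphs of depth $O(D)$, such controllers with size-independent local margins have a worst-case peak gain exponential in $D$. For planar triangulated graphs with two neighbors per follower, comparable edge lengths and depth $O(D)$, we design a globally convergent coordinate-free law based on relative positions. For fixed $\eps$, it attains the first bound up to a polynomial prefactor and a factor $O(\sqrt{\log(1/\lambda)})$ in the exponent. On a strip, the best rate compatible with polynomial amplification in this class is therefore $D^{-2}$ up to logarithms. A rate of order $D^{-1}$ is available when orientation and scale are known.
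\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{ormation} controllers are commonly classified by what the agents sense and regulate \cite{oh}. In displacement-based control each agent knows its desired offsets in a common frame, so orientation and scale are fixed in advance. The other families give up part of this knowledge. Distance-based laws leave the orientation free \cite{yu}, and bearing-based laws leave the scale free \cite{zz}. Laws built on angles, distance ratios or complex Laplacians leave both free \cite{bip,lin}, and affine laws leave every linear deformation free \cite{zhao}. This freedom allows a few leaders to turn or shrink the whole team. It is also what makes \emph{coordinate-free} control possible, in which the agents need no compass.

Much effort has gone into making such laws converge globally. Mehdifar, Bechlioulis, Hendrickx and Dimarogonas \cite{bip} use bipolar coordinates on acyclic triangulated graphs. They obtain almost global convergence and prescribed performance with camera measurements and no communication, while two leaders maneuver the formation. Three-dimensional directed formations are treated in \cite{liu,bisph}. Recent work gives global or almost global results on sparse undirected graphs when neighbors exchange scalars \cite{zwg,lifted}, and characterizes local stability of the directed distance-based controller \cite{theran}.

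These are guarantees for a team of fixed size. The graphs in \cite{bip} can be extended to any number of agents, and all closed-loop signals remain bounded, but the dependence of the bounds on the size is not known. A distant follower learns the orientation and scale only from agents that are themselves still moving. It is natural to ask whether this mechanism remains usable in a large formation, and what the best controller can achieve.

The closest results concern string stability. Unbounded or exponential amplification along vehicle strings is proved in \cite{seiler,mb,farnam}. In \cite{herman}, a size-independent spectral gap is shown to force an exponentially large peak gain in a class of platoons. Limitations of local feedback on other networks appear in \cite{bamieh,tegling}, and upper bounds on error propagation in directed formations appear in \cite{pant,tanner}. The obstruction in \cite{seiler,mb,farnam,herman} comes from two integrators in each control loop. It is absent for single integrators under displacement-based control.

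In this paper, we show that a free orientation or scale creates an obstruction of its own, already for single integrators, and we determine its size up to a logarithmic factor in the exponent. Two observations drive the lower bounds. First, a follower that ignores rotations of its neighborhood can barely detect a displacement field that bends slowly while growing exponentially. Second, an inequality for polynomials converts this static field into a dynamic amplification under real actuator errors, with constants independent of the number of agents.

The lower bounds concern the linearization of smooth, time-invariant, communication-free controllers. They hold in the worst case over symmetric actuator gain errors of any fixed size $\eps>0$. In this setting the contributions are as follows.
\begin{itemize}
\item For controllers with static gain at most $L$, decay rate $\lambda\le L$ forces amplification $\frac14\exp(cD\sqrt{\eps\lambda/L})$ at distance $D$ from the convex hull of the leaders (Theorem~\ref{th:rate}). The controllers may be heterogeneous and of any order. The graph is arbitrary for planar similarity-invariant and affine laws. For rotation- or scale-invariant laws it must be tree-like, which includes all triangulated graphs.
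\item On acyclic graphs of depth $O(D)$, such controllers with size-independent local margins have a peak gain exponential in $D$ (Theorem~\ref{th:peak}). This applies to the steady-state law of \cite{bip}. Adding a common integral action or common double-integrator dynamics to a memoryless law does not remove the growth (Corollary~\ref{co:int}).
\item On the graphs of \cite{bip}, with comparable edge lengths, a coordinate-free law using relative positions and a filter converges globally. Its amplification at depth $\ell$ is at most $\exp(O(\ell\sqrt{\lambda\log(1/\lambda)}))$ times a polynomial in the team size and $1/\lambda$ (Theorem~\ref{th:design}).
\end{itemize}

\section{Problem Formulation}
Consider $n$ agents with positions $p_k\in\mathbb{R}^d$, $d\ge2$, divided into leaders and followers. The positions of the leaders are external inputs. Each follower obeys
\begin{equation}\label{eq:dyn}
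\Gamma_k\dot p_k=u_k,\qquad \Gamma_k=\Gamma_k^T,\quad \|\Gamma_k-I\|\le\eps,
\end{equation}
where $0<\eps\le1/2$ and $\Gamma_k$ is real, constant and unknown. Thus the velocity gains of a follower along some orthogonal axes may differ slightly from their nominal values. We call $\Gamma=\mathrm{diag}(\Gamma_k)$ \emph{admissible} if it satisfies \eqref{eq:dyn}. Norms are Euclidean or spectral unless stated otherwise. The imaginary unit is $\ii$, and $J$ is the planar rotation by $\pi/2$.

In the directed sensing graph $\mathcal{G}$, an edge $(k,j)$ means that $k$ senses its \emph{neighbor} $j$. Two agents are \emph{adjacent} if an edge joins them in either direction. Every follower $k$ has a nonempty neighbor set $\mathcal{N}_k$, and leaders sense only leaders. Let $p^*$ be the target and let $p^*_{kj}\coloneqq p^*_j-p^*_k$. We take the sensing range as the unit of length, so that $\|p^*_{kj}\|\le1$ on every edge.

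Let $D_k$ be the distance from $p_k^*$ to the convex hull of the leaders' target positions. If $\mathcal{G}$ is acyclic, the \emph{depth} $\ell_k$ is the largest number of followers on a directed path starting at $k$. Note that $D_k\le\ell_k$.

Each follower runs a finite-dimensional, time-invariant, continuously differentiable controller, for which the target is an equilibrium. Its only inputs are the relative positions of its neighbors, or smooth functions of them such as bearings and distance ratios. With $x_k\coloneqq p_k-p_k^*$, the linearized closed loop is
\begin{equation}\label{eq:lin}
s\Gamma_kx_k=\sum_{j\in\mathcal{N}_k}K_{kj}(s)(x_j-x_k),
\end{equation}
where the $K_{kj}$ are proper real rational $d\times d$ matrices.

\begin{assump}\label{as:gain}
The state matrix of each linearized controller is nonsingular, and $\sum_{j}\|K_{kj}(0)\|\le L$ for every follower $k$, where $L>0$.
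\end{assump}

The first condition excludes pure integrators in the controllers and is vacuous for memoryless laws. We call a real matrix $\Omega$ \emph{free} if
\begin{equation}\label{eq:free}
\sum_{j\in\mathcal{N}_k}K_{kj}(0)\,\Omega\,p^*_{kj}=0\quad\text{for every follower }k.
\end{equation}
If the target equilibrium continues to a family of equilibria with positions $\exp(t\Omega)p_k^*$, differentiating at $t=0$ gives \eqref{eq:free}. Hence the skew-symmetric matrices are free when the orientation is not prescribed, and $I$ is free when the scale is not prescribed.

A \emph{tree partition of width} $w\ge1$ is a partition of the agents into clusters that are the nodes of a rooted tree, with three properties. The root contains all leaders. The target positions in each cluster have diameter at most $w$. Two distinct clusters are joined by an edge of $\mathcal{G}$ exactly when they are adjacent in the tree.

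\begin{assump}\label{as:sym}
One of the following holds.
\begin{enumerate}
\item Either $d=2$ and both $I$ and $J$ are free, or all $d\times d$ matrices are free. In this case set $\kappa\coloneqq1$.
\item Either all skew-symmetric matrices are free, or $I$ is free. In addition, there is a tree partition of width $w$. In this case set $\kappa\coloneqq10w$.
\end{enumerate}
\end{assump}

Case 1 covers planar angle-based, ratio-based and complex-Laplacian laws, as well as affine laws, on any graph. Case 2 also covers distance-based and bearing-based laws.

Let $F_k(s,\Gamma)$ be the transfer matrix from the stacked leader displacements $x_L$ to $x_k$. Its norm is induced by $\|x_L\|_\infty\coloneqq\max_l\|x_l\|$. For $\lambda\ge0$, the \emph{amplification at rate} $\lambda$ is
\begin{equation}\label{eq:H}
H_k(\lambda)\coloneqq\sup_{\Gamma\text{ admissible}}\ \sup_{\re s\ge-\lambda}\|F_k(s,\Gamma)\|.
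\end{equation}
We set $H_k(\lambda)=\infty$ if, for some admissible $\Gamma$, the linearized closed loop (including the controller states) has an eigenvalue in this half-plane. We define $h_k(\lambda)$ in the same way, with the disc $|s|\le\lambda$ in place of the half-plane. Translations are transmitted unchanged at $s=0$, so
\[
H_k(\lambda)\ge h_k(\lambda)\ge1.
\]
The problem is to determine how small $H_k(\lambda)$ can be.

\begin{remark}\label{re:peak}
$H_k(0)$ is the worst-case peak gain used in string stability. It compares the amplitudes, and hence the speeds, of sinusoidal motions of the follower and the leaders. Suppose the nonlinear system, started at the target, satisfies $\sup_t\|x_k\|\le C\sup_t\|x_L\|_\infty$ for all admissible $\Gamma$ and all sufficiently small leader motions. Letting the amplitude tend to zero on finite time intervals gives the same bound for the linearization. If $H_k(0)$ is finite, sinusoidal inputs then give $C\ge H_k(0)/\sqrt2$.
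\end{remark}

\begin{remark}\label{re:step}
For $\lambda>0$, $h_k(\lambda)$ bounds exponential performance envelopes from below. Suppose $h_k(\lambda)$ is finite, and every response of \eqref{eq:lin} to a leader step with $\|x_L\|_\infty\le1$ satisfies $\|x_k(t)-x_k(\infty)\|\le Ce^{-2\lambda t}$. Then $\|x_k(\infty)\|\le C$, because $x_k(0)=0$. Therefore
\[
F_k(s,\Gamma)x_L=x_k(\infty)+s\int_0^\infty\big(x_k(t)-x_k(\infty)\big)e^{-st}dt
\]
has norm at most $2C$ for $|s|\le\lambda$. Splitting complex inputs into real and imaginary parts gives $C\ge h_k(\lambda)/4$.
\end{remark}

\begin{remark}\label{re:compass}
Suppose orientation and scale are known. Each follower can then track one neighbor $j$ on a path to a leader, using $u_k=p_j-p_k-p^*_{kj}$. The transfer matrix is a product of factors $(I+s\Gamma_k)^{-1}$. For $\lambda\le1/64$ and $\re s\ge-\lambda$,
\begin{equation}\label{eq:P}
\|(I+s\Gamma_k)^{-1}\|\le(1-\tfrac32\lambda)^{-1}\le1+2\lambda.
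\end{equation}
On an acyclic graph this gives $H_k(0)=1$ and $H_k(\lambda)\le e^{2\lambda\ell_k}$. So the uncertainty in \eqref{eq:dyn} is harmless by itself.
\end{remark}

\section{Main Results}
We first construct displacement fields that the followers can barely detect, and relate them to the response under admissible gains. We then derive the lower bounds. The section ends with a controller that nearly attains the first of them.

\subsection{Slowly Bending Displacement Fields}
We call $\mathcal{G}$ \emph{triangulated} if the agents can be ordered, leaders first, so that every edge points to an earlier agent, the leaders are pairwise adjacent, and the neighbors of each follower are pairwise adjacent. The graphs of \cite{bip} are triangulated, with agents 1 and 2 as leaders. So are their analogues built from tetrahedra. The next lemma is a version of the layering partition of chordal graphs \cite{bcd}.

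\begin{lemma}\label{lem:tree}
For every target, a triangulated graph has a tree partition of width $3$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{ap:tree}.
\end{IEEEproof}

\begin{lemma}\label{lem:field}
Let Assumptions~\ref{as:gain} and~\ref{as:sym} hold. Let $m$ be a follower with $D_m>0$, and let $0<\xi\le1/\kappa$. Then there are nonzero vectors $y_1,\dots,y_n\in\mathbb{C}^d$ such that
\begin{equation}\label{eq:grow}
\|y_m\|\ge\tfrac12e^{\xi D_m}\|y_L\|_\infty
\end{equation}
and, for every follower $k$,
\begin{equation}\label{eq:res}
\Big\|\sum_{j\in\mathcal{N}_k}K_{kj}(0)(y_j-y_k)\Big\|\le L\kappa^2\xi^2\|y_k\|.
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{ap:field}.
\end{IEEEproof}

Exponential test vectors are a standard tool for nonnormal operators \cite{te}. Without symmetry, a field growing at spatial rate $\xi$ leaves a residual of order $\xi$. A free matrix cancels that term and leaves a residual of order $\xi^2$. This is the origin of the square root in Theorem~\ref{th:rate}.

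\subsection{From Real to Complex Gain Errors}
The field of Lemma~\ref{lem:field} solves the static version of \eqref{eq:lin} if $s\Gamma_k$ is replaced by a suitable small complex matrix. Such matrices have no physical meaning. The following lemma shows that their effect is nevertheless controlled by the real uncertainty in \eqref{eq:dyn}.

\begin{lemma}\label{lem:complex}
Let Assumption~\ref{as:gain} hold, let $\lambda>0$, and let $m$ be a follower with $h_m(\lambda)<\infty$. Suppose that $y_1,\dots,y_n\in\mathbb{C}^d$ satisfy
\begin{equation}\label{eq:Z}
Z_ky_k=\sum_{j\in\mathcal{N}_k}K_{kj}(0)(y_j-y_k)
\end{equation}
for every follower $k$, where $Z_k=Z_k^T\in\mathbb{C}^{d\times d}$ and $\|Z_k\|\le\eps\lambda/8$. Then $\|y_m\|\le2h_m(\lambda)\|y_L\|_\infty$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{ap:complex}. The proof applies Chebyshev's bound on leading coefficients, and a classical complexification inequality for homogeneous polynomials (see \cite{mst}), to the Taylor coefficients of the closed loop at $s=0$.
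\end{IEEEproof}

\subsection{Lower Bounds}
\begin{theorem}\label{th:rate}
Consider \eqref{eq:lin} under Assumptions~\ref{as:gain} and~\ref{as:sym}. For every follower $m$ and every $\lambda>0$,
\begin{equation}\label{eq:rate}
H_m(\lambda)\ge h_m(\lambda)\ge\frac14\exp\!\bigg(\frac{D_m}{\kappa}\min\Big\{1,\frac14\sqrt{\frac{\eps\lambda}{L}}\Big\}\bigg).
\end{equation}
\end{theorem}
\begin{IEEEproof}
We may assume that $D_m>0$ and $h_m(\lambda)<\infty$. Choose $\xi$ so that $\kappa\xi$ equals the minimum in \eqref{eq:rate}, and take $y$ from Lemma~\ref{lem:field}. Let $b_k$ be the sum inside the norm in \eqref{eq:res}. With $y_k^H\coloneqq\bar y_k^T$, define
\[
Z_k\coloneqq\frac{b_ky_k^H}{\|y_k\|^2}+\frac{\bar y_kb_k^T}{\|y_k\|^2}\Big(I-\frac{y_ky_k^H}{\|y_k\|^2}\Big).
\]
Then $Z_ky_k=b_k$. The matrix $Z_k$ is symmetric, since it is a linear combination of $b_k\bar y_k^T+\bar y_kb_k^T$ and $\bar y_k\bar y_k^T$. The matrix in parentheses is an orthogonal projector, so
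\[
\|Z_k\|\le2\|b_k\|/\|y_k\|\le2L\kappa^2\xi^2\le\eps\lambda/8.
\]
Lemma~\ref{lem:complex} and \eqref{eq:grow} now give $2h_m(\lambda)\ge\frac12e^{\xi D_m}$.
\end{IEEEproof}

On an acyclic graph, the eigenvalues of the formation are those of the individual followers. If these are bounded away from zero, the formation cannot slow down as it grows. Theorem~\ref{th:rate} then forces a large peak gain.

\begin{assump}\label{as:local}
The graph is acyclic, and there are constants $\lambda_0\in(0,L]$ and $\Theta\ge3$ with the following property. For every follower $k$ and admissible $\Gamma_k$, the loop \eqref{eq:lin} of that follower, with its neighbors as inputs, has no eigenvalue in the disc $|s|\le\lambda_0$. On this disc it satisfies $\|x_k\|\le\Theta\max_{j\in\mathcal{N}_k}\|x_j\|$.
\end{assump}

For a memoryless law, suppose that $\|(\sum_jK_{kj})^{-1}\|\le\chi/L$ for all $k$, where $\chi\ge1$. A Neumann series shows that one can take $\lambda_0=L/(3\chi)$ and $\Theta=3\chi$.

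\begin{theorem}\label{th:peak}
Under Assumptions~\ref{as:gain}--\ref{as:local}, every follower $m$ satisfies
\begin{equation}\label{eq:peak}
H_m(0)\ge\frac14\exp\!\Big(\frac{\eps\lambda_0}{84\,\kappa^2L\ln\Theta}\,\frac{D_m^2}{\ell_m}\Big).
\end{equation}
In particular, the peak gain grows exponentially in $D_m$ if $\ell_m=O(D_m)$ and $\eps,\kappa,L,\lambda_0,\Theta$ do not depend on the size.
\end{theorem}
\begin{IEEEproof}
We may assume that $D_m>0$ and $H_m(0)<\infty$. By acyclicity, the closed loop has no eigenvalue in $|s|\le\lambda_0$. Induction on the depth gives $\|F_m\|\le\Theta^{\ell_m}$ on this disc. On its right half we also have $\|F_m\|\le H_m(0)$.

On the left half-disc, the harmonic function equal to $1$ on the arc and $0$ on the diameter is
\[
\frac2\pi\arctan\frac{2\lambda_0|\re s|}{\lambda_0^2-|s|^2}\le\frac4\pi\arctan\frac{|s|}{\lambda_0}\le\frac{4|s|}{\pi\lambda_0}.
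\]
The function $\ln\|F_m(\cdot,\Gamma)\|$ is subharmonic, and $H_m(0)\ge1$. The maximum principle (the two-constants theorem \cite{ransford}) therefore yields, for $\lambda<\lambda_0$,
\begin{equation}\label{eq:two}
\ln h_m(\lambda)\le\ln H_m(0)+\frac{4\lambda}{\pi\lambda_0}\,\ell_m\ln\Theta.
\end{equation}
Now set
\[
Q\coloneqq\frac{21L\ln\Theta}{\lambda_0},\quad
\xi\coloneqq\frac{\eps D_m}{2Q\kappa^2\ell_m},\quad
\lambda\coloneqq\frac{16L\kappa^2\xi^2}{\eps}.
\]
Since $D_m\le\ell_m$ and $Q\ge21$, we have $\kappa\xi\le\eps/(2Q)<1$ and $\lambda\le4L\eps/Q^2<\lambda_0$. Theorem~\ref{th:rate} gives $h_m(\lambda)\ge\frac14e^{\xi D_m}$. Combining this with \eqref{eq:two} and $64/\pi<21$, we obtain
\[
\ln\big(4H_m(0)\big)\ge\xi D_m-\frac{Q\kappa^2\xi^2\ell_m}{\eps}=\frac{\eps D_m^2}{4Q\kappa^2\ell_m},
\]
which is \eqref{eq:peak}.
\end{IEEEproof}

\begin{remark}\label{re:bip}
The performance functions of \cite{bip} converge to positive constants. The limiting law is memoryless and similarity invariant. Its linearization is
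\begin{equation}\label{eq:biplin}
u_k=\big(g_{r,k}\,\widehat r_k\widehat r_k^{\,T}+g_{\alpha,k}\,\widehat\alpha_k\widehat\alpha_k^T\big)(\hat x_k-x_k).
\end{equation}
Here $\widehat r_k,\widehat\alpha_k$ is the orthonormal bipolar basis, and $\hat x_k$ is the displacement that keeps the triangle of follower $k$ similar to its target. The positive gains $g_{r,k},g_{\alpha,k}$ are set by the performance bounds and the bipolar scale factor. If these gains and the edge lengths are uniformly comparable, then $\chi$ is independent of $n$ and Theorem~\ref{th:peak} applies with $\kappa=1$. Shrinking all performance functions by a common factor leaves $\lambda_0/L$ and $\Theta$ unchanged, so it does not weaken \eqref{eq:peak}. This is consistent with the theorems of \cite{bip}, which bound the errors by the performance functions but make no size-independent claim about gains or speeds.
\end{remark}

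The next result allows integrators, provided that all followers share the same scalar dynamics. It covers proportional-integral laws, as well as double integrators under proportional-derivative feedback.

\begin{corollary}\label{co:int}
Let $K_{kj}(s)=g(s)K^0_{kj}$, where the constant matrices $K^0_{kj}$ satisfy Assumptions~\ref{as:gain}--\ref{as:local} and $g$ is a scalar proper rational function with a pole at the origin. Then \eqref{eq:peak} holds with $\lambda_0$ replaced by $\min\{\lambda_0,\lambda_g\}$, where $\lambda_g>0$ depends only on $g$.
\end{corollary}
\begin{IEEEproof}
Let $F^0_m$ be the transfer matrix under the memoryless law $K^0_{kj}$. Then $F_m(s,\Gamma)=F^0_m(s/g(s),\Gamma)$. The function $s/g(s)$ has a zero of some order $q\ge2$ at the origin. Hence it equals $c\,\omega(s)^q$ near the origin, where $c\ne0$ and $\omega(s)=s+O(s^2)$ is locally invertible.

Every sufficiently small $\omega$ with $|\arg\omega|\le\pi/(2q)$ comes from a point with $\re s\ge0$. So $\|F_m^0\|\le H_m(0)$ on a closed half-disc centered at the origin, whose radius $\lambda_g$ depends only on $g$. The orientation of the half-disc plays no role in \eqref{eq:two}. The proof of Theorem~\ref{th:peak} therefore applies to $F_m^0$.
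\end{IEEEproof}

\subsection{Controller Design}
We now consider the planar graphs of \cite{bip}. Agents 1 and 2 are the leaders, and $(2,1)$ is an edge. Every follower $k$ has exactly two neighbors $i<j<k$, and $(j,i)$ is an edge, which we call the \emph{base} of $k$. Let all target edge lengths lie in $[r,1]$, where $r>0$.

\subsubsection{Choice of a Parent}
Define the weight of each edge recursively by
\[
W(j,i)\coloneqq\sum_{k\text{ with base }(j,i)}\big(1+W(k,i)+W(k,j)\big).
\]
It counts the followers that depend on that edge. The \emph{parent} $\pi(k)\in\{i,j\}$ is a neighbor for which $W(k,\pi(k))$ is largest, as in the heavy-path decomposition of a tree \cite{st}. Let $C_k$ be the unique real linear combination of $I$ and $J$ with
\[
C_k(p_j^*-p_i^*)=p_k^*-p^*_{\pi(k)}.
\]

\subsubsection{Choice of a Filter}
Given a rate $0<\lambda\le1/64$, set $\bar q\coloneqq\lfloor\log_2(1/(2\lambda))\rfloor$ and $\nu\coloneqq\sqrt{(2\bar q+3)\lambda}$. Define
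\begin{equation}\label{eq:N}
N(s)\coloneqq\frac{\nu}{\nu+\psi(s)},\qquad
\psi(s)\coloneqq\sum_{q=0}^{\bar q}\frac{2^{-q}s}{s+2^{-q}}.
\end{equation}
Geometrically spaced poles are familiar from approximations of fractional-order filters \cite{oust}. Here they make the attenuation linear in the frequency. A first-order filter attenuates low frequencies only quadratically.

\begin{lemma}\label{lem:filter}
We have $N(0)=1$ and
\[
\sqrt{2\lambda}\le\nu\le\min\big\{\tfrac12,\sqrt{3\lambda\log_2(1/\lambda)}\big\}.
\]
Moreover, $N$ has no pole in $\re s\ge-\lambda$, and in this half-plane
\begin{equation}\label{eq:Nb}
|N(s)|\Big(1+\frac{\min\{|s|,1\}}{12\nu}\Big)\le1+2\nu.
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{ap:filter}.
\end{IEEEproof}

\subsubsection{Proposed Control Law}
Using a minimal realization of $N$ in each coordinate, follower $k$ applies
\begin{equation}\label{eq:law}
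u_k=p_{\pi(k)}-p_k+N(s)\,C_k(p_j-p_i).
\end{equation}
The follower tracks its parent quickly, and slowly updates its offset from the observed base.

\begin{theorem}\label{th:design}
Consider \eqref{eq:dyn} on a planar triangulated graph with two leaders, two neighbors per follower and target edge lengths in $[r,1]$. Let $0<\lambda\le1/64$. The law \eqref{eq:law} has the following properties.
\begin{enumerate}
\item It satisfies Assumption~\ref{as:gain} with $L=1+2/r$, and both $I$ and $J$ are free.
\item Let the leaders rest at distinct points. From every initial state and for every admissible $\Gamma$, the formation converges exponentially, at a rate greater than $\lambda$. The limit is the translated, rotated and scaled copy of $p^*$ determined by the leaders.
\item Every follower $m$ satisfies
\begin{equation}\label{eq:upper}
H_m(\lambda)\le\frac{n^{\log_2(2/r)}}{\sqrt\lambda}\exp\!\Big(\frac{37\ell_m}{r}\sqrt{3\lambda\log_2\tfrac1\lambda}\Big).
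\end{equation}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{ap:design}. The proof has three phases. We first establish convergence. We then bound the growth of a frequency-dependent norm across one triangle. Finally, we multiply these bounds along the triangles that lead to follower $m$.
\end{IEEEproof}

\begin{remark}
The matrix $C_k$ commutes with rotations, and $p_j-p_i$ is the difference of two measured relative positions. Hence \eqref{eq:law} can be implemented without communication, in fixed, arbitrarily rotated local frames. The closed loop is linear, so \eqref{eq:upper} holds for motions of any size. Unlike the law of \cite{bip}, it uses ranges, and it does not guarantee prescribed error bounds or separation of neighbors.
\end{remark}

\begin{corollary}\label{co:sharp}
Fix $r$ and $\eps$. Consider a family of formations as in Theorem~\ref{th:design} with $D\coloneqq\max_kD_k\to\infty$, $\max_k\ell_k=O(D)$ and $n=D^{O(1)}$. Let $H^\star(\lambda)$ be the infimum of $\max_kH_k(\lambda)$ over all controllers that satisfy Assumption~\ref{as:gain} with $L=1+2/r$ and for which $J$ is free. There are constants $c,C>0$ such that, for $D^{-2}\le\lambda\le1/64$,
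\[
cD\sqrt\lambda-\ln4\le\ln H^\star(\lambda)\le C\Big(D\sqrt{\lambda\ln\tfrac1\lambda}+\ln D\Big).
\]
In particular, amplification polynomial in $D$ is achievable at rate $\lambda=(\ln D)/D^2$, and it requires $\lambda=O((\ln D)^2/D^2)$.
\end{corollary}
\begin{IEEEproof}
The lower bound is Theorem~\ref{th:rate} with $\kappa=30$, by Lemma~\ref{lem:tree}. The upper bound follows from \eqref{eq:upper}. The last sentence follows from these bounds, since $H^\star$ is nondecreasing in $\lambda$.
\end{IEEEproof}

\section{Examples}
Two explicit computations clarify the role of the uncertainty. Both use the strip of equilateral triangles with
\[
p_k^*=\big[k/2,\ (-1)^k\sqrt3/4\big]^T,\qquad\mathcal{N}_k=\{k-2,k-1\}.
\]
Here $r=1$, $\ell_n=n-2$ and $D_n\ge(n-2)/2$, so Corollary~\ref{co:sharp} applies.

\emph{Example 1: The bipolar law amplifies exponentially even with exact actuators.}
Take $\Gamma=I$ and identical performance parameters for all errors. All gains in \eqref{eq:biplin} are then equal, and we normalize them to $1$ by rescaling time. Identifying $\mathbb{R}^2$ with $\mathbb{C}$, we get
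\[
\dot x_k+x_k=(1+\mu_k)x_{k-1}-\mu_kx_{k-2},\quad\mu_k=e^{(-1)^k2\pi\ii/3}.
\]
Let $z\ne0$ solve $z^2-(2+s)z+(1+s)^2=0$. Equivalently,
\[
(1+s+\mu_kz)(1+s+\mu_{k+1}z)=z.
\]
Set $X_1=1$ and $X_k=(1+\mu_k)X_{k-1}/(1+s+\mu_kz)$. Since $(1+\mu_k)(1+\mu_{k+1})=1$, we have $X_{k+2}=X_k/z$. It follows that $x_k=X_ke^{st}$ is a solution.

For $s=0.3\,\ii$, one root is
\[
z=\tfrac12\big(2-\sqrt{0.75}+(0.3+\sqrt{0.48})\,\ii\big),\qquad1/|z|>1.32.
\]
In this solution every agent circles its target position. The radius and the speed grow by a factor of more than $1.32$ every two agents. In the linearization with $102$ agents, the last follower moves more than $10^6$ times as fast as agent 2.

\emph{Example 2: Theorem~\ref{th:peak} needs the uncertainty.}
Let each follower move toward the nearby point that has the desired distances from its two neighbors. The linearization is $u_k=\hat x_k-x_k$, where $\hat x_k$ now preserves both edge lengths to first order. With $\Gamma=I$ and $x_k=[a_k,b_k]^T$,
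\begin{align*}
(1+s)a_k&=a_{k-2},\\
(1+s)b_k&=b_{k-1}+(-1)^k(a_{k-1}-a_{k-2})/\sqrt3.
\end{align*}
For $\re s\ge0$ and $\|x_L\|_\infty\le1$, this gives $|a_k|\le1$ and $|b_k|\le1+2(k-2)/\sqrt3$. The nominal peak gain is therefore at most $2k$.

This law is rotation invariant and satisfies Assumptions~\ref{as:gain}--\ref{as:local} with size-independent constants. By Theorem~\ref{th:peak}, its worst-case peak gain is exponential in $k$ for every $\eps>0$. A design can thus scale well nominally and lose this property under arbitrarily small gain errors.

\section{Conclusions}
We studied time-invariant, communication-free formation controllers with finite static gain under small actuator uncertainty. Under Assumption~\ref{as:sym}, a free orientation or scale forces the logarithm of the worst-case small-signal amplification to be at least of order $D\sqrt\lambda$. On planar triangulated formations of depth $O(D)$, the proposed law attains this order up to logarithmic terms, while displacement-based control achieves order $D\lambda$. Acyclic formations of such depth with size-independent local margins have an exponential worst-case peak gain.

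Several questions remain open. The bounds differ by a factor $\sqrt{\log(1/\lambda)}$ in the exponent. We do not know whether the upper bound is attainable from bearings and distance ratios alone. Finally, the lower bounds do not cover nonsmooth laws, persistently time-varying laws, or integral action beyond Corollary~\ref{co:int}.

\appendices

\section{Proof of Lemma~\ref{lem:tree}}\label{ap:tree}
Give the leaders level $0$. Give each follower a level one greater than the smallest level among its neighbors. We claim that along every edge $(k,j)$, the level of $k$ equals that of $j$ or exceeds it by one. This holds among the leaders. The neighbors of a follower $k$ are pairwise adjacent, so by induction their levels lie in $\{q,q+1\}$, where $q$ is the smallest. Since $k$ has level $q+1$, the claim follows.

Take as clusters the connected components of the undirected subgraphs induced by the levels. The leaders form one cluster, of diameter at most $1$.

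Let $\mathcal{C}$ be a cluster of level $q+1$, with earliest member $k_0$. Let $\mathcal{S}$ be the set of neighbors of $k_0$ of level $q$. We show by induction on $k\in\mathcal{C}$ that every neighbor of $k$ of level $q$ lies in $\mathcal{S}$.

For $k\ne k_0$, take a shortest undirected path in $\mathcal{C}$ from $k$ to $k_0$. No interior vertex is later than both vertices next to it, because those two would be adjacent and would shorten the path. The path ends at the earliest member of $\mathcal{C}$, so it is decreasing. Thus $k$ has a neighbor $k'\in\mathcal{C}$. A neighbor $j$ of $k$ of level $q$ is adjacent to $k'$. By the claim, that edge is $(k',j)$. Hence $j\in\mathcal{S}$ by induction.

The agents of $\mathcal{S}$ are pairwise adjacent, so they lie in one cluster. We take it as the parent of $\mathcal{C}$. Every edge between distinct clusters then joins a cluster to its parent. Every member of $\mathcal{C}$ has a neighbor in $\mathcal{S}$, so any two members are joined by a path of at most three edges. Each edge has length at most $1$, which gives width $3$.

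\section{Proof of Lemma~\ref{lem:field}}\label{ap:field}
Let $v$ be the unit vector pointing to $p_m^*$ from the nearest point of the leaders' convex hull. Then $v^T(p_m^*-p_l^*)\ge D_m$ for every leader $l$. We use the bounds $|e^\tau-1-\tau|\le|\tau|^2$ and $|e^\tau-1|\le2|\tau|$ for complex $|\tau|\le1$.

\emph{Case 1 of Assumption~\ref{as:sym}.}
If all matrices are free, let $z\coloneqq v$. Otherwise $d=2$, and we let $z\coloneqq v+\ii Jv$. The matrix $\Omega\coloneqq\bar zz^T$ equals $vv^T$ or $I-\ii J$, respectively. It therefore satisfies \eqref{eq:free} by linearity. For real $p$ we have $\re(z^Tp)=v^Tp$ and $|z^Tp|\le\|p\|$. Define
\[
y_k\coloneqq\exp(\xi z^Tp_k^*)\,\bar z.
\]
Then $\|y_k\|=\|z\|\exp(\xi v^Tp_k^*)$, which gives \eqref{eq:grow}.

On an edge $(k,j)$, put $\tau\coloneqq\xi z^Tp^*_{kj}$, so that $|\tau|\le\xi\le1$. We have
\[
y_j-y_k=\xi\exp(\xi z^Tp_k^*)\,\Omega p^*_{kj}+(e^\tau-1-\tau)y_k.
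\]
The first term drops out of the sum in \eqref{eq:res}, by \eqref{eq:free}. The second has norm at most $\xi^2\|y_k\|$. This proves \eqref{eq:res}.

\emph{Case 2 of Assumption~\ref{as:sym}.}
We need a free matrix $\Omega$ with $\|\Omega\|=1$ and a unit vector $\eta$ with $\eta^T\Omega=v^T$. If $I$ is free, take $\Omega=I$ and $\eta=v$. Otherwise take $\eta\perp v$ and $\Omega=\eta v^T-v\eta^T$.

For each cluster $\beta$, let $c_\beta$ be the target position of one of its members. For the root, choose a leader. Put $\phi_\beta\coloneqq\exp(\xi v^Tc_\beta)$ and define the affine fields
\[
Y_\beta(p)\coloneqq a_\beta+\xi\phi_\beta\,\Omega(p-c_\beta).
\]
At the root, $a_\beta\coloneqq\phi_\beta\eta$. For a child $\gamma$ of $\alpha$, let
\begin{align*}
a_\gamma&\coloneqq Y_\alpha(c_\gamma)+\delta_\gamma\eta,\\
\delta_\gamma&\coloneqq\phi_\gamma-\phi_\alpha\big(1+\xi v^T(c_\gamma-c_\alpha)\big).
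\end{align*}
By induction, $\eta^Ta_\beta=\phi_\beta$ for every cluster.

For $k\in\beta$, set $y_k\coloneqq Y_\beta(p_k^*)$. Since $\xi w\le0.1$,
\begin{equation}\label{eq:ylow}
\|y_k\|\ge\eta^Ty_k=\phi_\beta\big(1+\xi v^T(p_k^*-c_\beta)\big)\ge0.9\,\phi_\beta.
\end{equation}
In particular, $\|y_m\|\ge0.9\,e^{-0.1}\exp(\xi v^Tp_m^*)$. Each leader satisfies $\|y_l\|\le1.1\,\phi_{\mathrm{root}}$. As $0.9\,e^{-0.1}/1.1>1/2$, this proves \eqref{eq:grow}.

Let $\gamma$ be a child of $\alpha$. An edge joins them, so $\|c_\gamma-c_\alpha\|\le2w+1\le3w$. Hence $|\delta_\gamma|\le9w^2\xi^2\phi_\alpha$ and $|\phi_\gamma-\phi_\alpha|\le6w\xi\phi_\alpha$. We also have
\[
Y_\gamma(p)-Y_\alpha(p)=\delta_\gamma\eta+\xi(\phi_\gamma-\phi_\alpha)\Omega(p-c_\gamma).
\]
For $\|p-c_\gamma\|\le2w$, it follows that
\begin{align}
\|Y_\gamma(p)-Y_\alpha(p)\|&\le21w^2\xi^2\phi_\alpha\nonumber\\
&\le30w^2\xi^2\min\{\phi_\alpha,\phi_\gamma\},\label{eq:mis}
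\end{align}
where we used $\phi_\alpha\le e^{0.3}\phi_\gamma$.

Now let $(k,j)$ be an edge with $k\in\beta$ and $j\in\beta'$. Then
\[
y_j-y_k=\xi\phi_\beta\,\Omega p^*_{kj}+\big(Y_{\beta'}(p_j^*)-Y_\beta(p_j^*)\big).
\]
The first term again drops out of \eqref{eq:res}. The second is zero if $\beta'=\beta$. Otherwise one of the two clusters is a child $\gamma$ of the other, and $\|p_j^*-c_\gamma\|\le w+1\le2w$. By \eqref{eq:ylow} and \eqref{eq:mis}, the second term has norm at most $34w^2\xi^2\|y_k\|\le\kappa^2\xi^2\|y_k\|$. This proves \eqref{eq:res}.

\section{Proof of Lemma~\ref{lem:complex}}\label{ap:complex}
\emph{Phase I.}
Stack \eqref{eq:lin} as $(s\Gamma+A(s))x_F=B(s)x_L$, where $x_F$ collects the followers. By Assumption~\ref{as:gain}, $A$ and $B$ are holomorphic at the origin.

The matrix $R(s,\Gamma)\coloneqq(s\Gamma+A(s))^{-1}$ is the closed-loop transfer matrix from inputs added to the $u_k$ to $x_F$. Likewise, $RB$ is the transfer matrix from $x_L$ to $x_F$. Since $h_m(\lambda)<\infty$, the closed loop has no eigenvalue in $|s|\le\lambda$. So $R$ and $RB$ are holomorphic on a neighborhood of this disc. By compactness, they are bounded on the disc uniformly in admissible $\Gamma$. In particular, $A_0\coloneqq A(0)$ is invertible.

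Consider a scalar function $f(s,\Gamma)=a^HR(s,\Gamma)b(s)$, where $a$ is a constant vector and $b(s)$ is either constant or equal to $B(s)y_L$. Let $|f|\le M$ on the disc for all admissible $\Gamma$. Write $f=\sum_{q\ge0}f_q(\Gamma)s^q$. Cauchy's estimate gives
\begin{equation}\label{eq:cauchy}
|f_q(\Gamma)|\le M\lambda^{-q}\quad\text{for admissible }\Gamma.
\end{equation}
Near $s=0$ we have
\[
R(s,\Gamma)=\sum_{j\ge0}\big(-sA(s)^{-1}\Gamma\big)^jA(s)^{-1}.
\]
Hence $f_q$ is a polynomial of degree at most $q$ in the entries of $\Gamma$. Its homogeneous part of degree $q$ is
\[
\Phi_q(\Gamma)\coloneqq a^H(-A_0^{-1}\Gamma)^qA_0^{-1}b(0).
\]
This part depends on the controllers only through their static gains.

\emph{Phase II.}
Let $X$ be real, symmetric and block diagonal, with $\|X\|\le1$. The matrix $I+t\eps X$ is admissible for $t\in[-1,1]$. The polynomial $t\mapsto f_q(I+t\eps X)$ has degree at most $q$, and its coefficient of $t^q$ is $\eps^q\Phi_q(X)$.

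By Chebyshev's theorem, the modulus of this coefficient is at most $2^q$ times the maximum modulus of the polynomial on $[-1,1]$. (For complex coefficients, multiply by a phase and take real parts.) With \eqref{eq:cauchy} and homogeneity, we obtain
\begin{equation}\label{eq:real}
|\Phi_q(X)|\le M\Big(\frac{2\|X\|}{\eps\lambda}\Big)^q
\end{equation}
for every real symmetric block-diagonal $X$.

Let $Z\coloneqq\mathrm{diag}(Z_k)$ and $X_\vartheta\coloneqq\frac12(e^{\ii\vartheta}Z+e^{-\ii\vartheta}\bar Z)$. The matrix $X_\vartheta$ is real, symmetric and block diagonal, with $\|X_\vartheta\|\le\|Z\|$. In the trigonometric polynomial $\vartheta\mapsto\Phi_q(X_\vartheta)$, the coefficient of $e^{\ii q\vartheta}$ is $2^{-q}\Phi_q(Z)$. A Fourier coefficient is bounded by the maximum modulus, so \eqref{eq:real} gives
\begin{equation}\label{eq:cplx}
|\Phi_q(Z)|\le M\Big(\frac{4\|Z\|}{\eps\lambda}\Big)^q\le2^{-q}M.
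\end{equation}

\emph{Phase III.}
Applying \eqref{eq:cplx} with arbitrary constant $a$ and $b$ shows that $(-A_0^{-1}Z)^q\to0$. Equation \eqref{eq:Z} reads $(Z+A_0)y_F=B(0)y_L$. Iterating it therefore gives
\[
y_F=\sum_{q\ge0}(-A_0^{-1}Z)^qA_0^{-1}B(0)y_L.
\]
Finally, take $b(s)=B(s)y_L$, and let $a$ be any unit vector supported on the block of follower $m$. We may then use $M=h_m(\lambda)\|y_L\|_\infty$. Summing \eqref{eq:cplx} over $q$ gives $|a^Hy_F|\le2M$, and hence $\|y_m\|\le2M$.

\section{Proof of Lemma~\ref{lem:filter}}\label{ap:filter}
Clearly $N(0)=1$ and $\nu^2\ge2\lambda$. Moreover,
\[
\nu^2\le\lambda\big(2\log_2(1/\lambda)+1\big)\le3\lambda\log_2(1/\lambda).
\]
The middle expression is increasing on $(0,1/64]$ and equals $13/64$ at the right endpoint. Thus $\nu\le1/2$.

Put $a_q\coloneqq2^{-q}$, so that $2\lambda\le a_{\bar q}<4\lambda$. Let $\re s\ge-\lambda$ and $\sigma\coloneqq\min\{|s|,1\}$. Every term of $\psi$ satisfies
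\[
\re\frac{a_qs}{s+a_q}\ge a_q-\frac{a_q^2}{|s+a_q|}\ge-\frac{a_q\lambda}{a_q-\lambda}\ge-2\lambda.
\]
If $|s|\ge3a_q$, the first inequality gives the better bound $a_q/2$.

Suppose that $|s|\ge3a_{\bar q}$, and take the largest $a_q\le|s|/3$. Either $a_q=1$ or $a_q>|s|/6$. In both cases the corresponding term has real part at least $\sigma/12$. Hence $\re\psi\ge\sigma/12-2\bar q\lambda$.

If instead $|s|<3a_{\bar q}$, then $\sigma/12<\lambda$ and $\re\psi\ge-2(\bar q+1)\lambda$.

In either case $\re\psi\ge\sigma/12-\nu^2$. Therefore
\[
\re\frac1{N(s)}\ge1-\nu+\frac{\sigma}{12\nu}\ge(1-\nu)\Big(1+\frac{\sigma}{12\nu}\Big).
\]
This excludes poles of $N$. It also proves \eqref{eq:Nb}, because $(1-\nu)^{-1}\le1+2\nu$.

\section{Proof of Theorem~\ref{th:design}}\label{ap:design}
\emph{Phase I.}
By Lemma~\ref{lem:filter}, the filters are stable and $N(0)=1$. Since $\|C_k\|\le1/r$, Assumption~\ref{as:gain} holds with $L=1+2/r$. At $s=0$, the right-hand side of \eqref{eq:law} vanishes for $p=p^*$. It also vanishes for $p_k=Jp_k^*$, because $C_k$ commutes with $J$. So $I$ and $J$ are free.

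The closed loop is linear and block triangular. Its eigenvalues are the poles of $N$ and the eigenvalues of the $-\Gamma_k^{-1}$, which are at most $-2/3$. All of them lie in $\re s<-\lambda$. For resting leaders there is thus a unique equilibrium, and it is globally exponentially stable. The similar copy of $p^*$ determined by the leaders is an equilibrium. This proves statements 1 and 2.

\emph{Phase II.}
Fix an admissible $\Gamma$, a point $s$ with $\re s\ge-\lambda$, and complex leader displacements with $\|x_L\|_\infty\le1$. Write $N=N(s)$, $\sigma\coloneqq\min\{|s|,1\}$, $a\coloneqq1+2\lambda$ and $P_k\coloneqq(I+s\Gamma_k)^{-1}$. By \eqref{eq:P},
\[
\|P_k\|\le a,\qquad\|P_k-I\|\le\min\{\tfrac32a|s|,\,1+a\}\le3\sigma.
\]
For each edge, regardless of its direction, define
\[
\theta_{ij}\coloneqq\frac{\|x_j-x_i\|}{\|p^*_{ij}\|},\quad
V_{ij}\coloneqq\max\Big\{\|x_i\|,\|x_j\|,\frac{r|N|\theta_{ij}}{36\nu}\Big\}.
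\]
Since $|N|\le2$ and $\theta_{12}\le2/r$, we have $V_{12}\le1/\nu$.

Consider a follower $k$ with base $(j,i)$ and parent $\pi$. From \eqref{eq:dyn} and \eqref{eq:law},
\[
x_k=P_k\big(x_\pi+NC_k(x_j-x_i)\big).
\]
The matrix $C_k$ is a multiple of a rotation, so $\|C_k(x_j-x_i)\|=\|p^*_{k\pi}\|\theta_{ij}$. Therefore
\begin{align*}
\|x_k\|&\le a\big(\|x_\pi\|+|N|\theta_{ij}\big)\le a(1+36\nu/r)V_{ij},\\
\theta_{k\pi}&\le(3\sigma/r)\|x_\pi\|+a|N|\theta_{ij}.
\end{align*}
Multiplying the second inequality by $r|N|/(36\nu)$ and using \eqref{eq:Nb} gives
\[
\frac{r|N|\theta_{k\pi}}{36\nu}\le|N|\Big(\frac{\sigma}{12\nu}+a\Big)V_{ij}\le a(1+2\nu)V_{ij}.
\]
Since $2\lambda\le\nu^2\le\nu$, we conclude that
\begin{equation}\label{eq:heavy}
V_{k\pi}\le a(1+36\nu/r)V_{ij}\le e^{37\nu/r}V_{ij}.
\end{equation}
Let $\pi'$ be the other neighbor of $k$. The triangle inequality gives $\theta_{k\pi'}\le(\theta_{k\pi}+\theta_{ij})/r$. Hence
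\begin{equation}\label{eq:light}
V_{k\pi'}\le(2/r)\,e^{37\nu/r}V_{ij}.
\end{equation}

\emph{Phase III.}
Tracing bases backward from follower $m$ gives followers $k_1<\dots<k_q=m$. The base of $k_1$ is $E_0\coloneqq(2,1)$, and the base of $k_{t+1}$ is an edge $E_t$ leaving $k_t$. These followers lie on a directed path from $m$, so $q\le\ell_m$. Set $E_q\coloneqq(m,\pi(m))$.

The weights $W(E_t)$ are nonincreasing in $t$. If $E_t$ is not the edge from $k_t$ to its parent, then $W(E_{t-1})\ge2W(E_t)$ by the choice of parents. Since $W(E_0)=n-2$ and $W(E_{q-1})\ge1$, this happens at most $\log_2n$ times. We apply \eqref{eq:light} at these steps and \eqref{eq:heavy} at all the others, which yields
\[
\|x_m\|\le\nu^{-1}(2/r)^{\log_2n}\,e^{37\nu\ell_m/r}.
\]
The bounds on $\nu$ in Lemma~\ref{lem:filter} now give \eqref{eq:upper}.

\end{document}
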